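\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{Lemma}[thm]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{trace}

\title{\LARGE \bf Sharp Rates and Nonconvergent Iterates of Iterative Rank Minimization for Nonconvex Quadratically Constrained Quadratic Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how slowly the iterative rank minimization (IRM) method of Sun and Dai can approach rank one, and whether its iterates must then converge. For a quadratically constrained quadratic program (QCQP) in $n$ variables, consider a bounded run with geometric weights whose rank residual $r_k$ tends to zero. We prove that $r_k=O(k^{-1-\delta})$ with $\delta=2^{-O(n)}$, for any number of constraints and without a constraint qualification. An explicit family shows that the best possible $\delta$ is $2^{-\Theta(n)}$. Its lower bound holds for all positive weights and for every unitarily invariant norm in the penalty. For each rational $\alpha\in(1,2]$ and each geometric weight sequence, we also construct a QCQP on which $r_k=\Theta(k^{-\alpha})$ but the iterates circle forever, accumulating at every feasible point, including the worst one. The exponent $2$ is sharp: bounded runs on homogenized problems converge whenever $\sum_k\sqrt{r_k}<\infty$.
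\end{abstract}
\begin{IEEEkeywords}
Quadratically Constrained Quadratic Programming; Semidefinite Programming; Rank Minimization; Lower Bounds; Semialgebraic Optimization
\end{IEEEkeywords}

\section{INTRODUCTION}
Nonconvex quadratically constrained quadratic programs (QCQPs) model problems in polynomial optimization, signal processing and optimal control. A QCQP is a semidefinite program (SDP) with an additional rank one constraint. Dropping that constraint bounds the optimal value, but usually gives no feasible point.

One remedy is to solve a sequence of SDPs, each penalizing the part of the unknown matrix orthogonal to the previous leading eigenvector. Convex iteration~\cite{dattorro} and the majorized penalty approach~\cite{gaosun} use the trace of this part. The iterative rank minimization (IRM) method of Sun and Dai~\cite{sundai}, developed further in~\cite{sundai17,sundai19}, uses its largest eigenvalue $r_k$ with weight $w^k$. Propositions 2 and 3 of~\cite{sundai} assert that $r_k$ tends to zero linearly and that the iterates converge to a local optimum. Both assertions turn out to fail, even on runs with $r_k\to0$. Our purpose is to find the strongest statements that can replace them for such runs.

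Guarantees for related penalty methods often rest on regularity. Bi and Pan~\cite{bipan} obtain error bounds and exact penalties from a calmness condition, which Qian et al.~\cite{qian} verify for quadratic assignment. Madani et al.~\cite{madani} recover feasible points of QCQPs under a generalized linear independence condition. Without regularity, the standard tool is the Kurdyka--{\L}ojasiewicz inequality. It gives convergent iterates and power rates for semialgebraic descent methods whose decrease dominates the squared step length~\cite{attouch,boltepauwels}. General effective {\L}ojasiewicz exponents are exponential in the number of variables~\cite{kollar,basu}, which is $n(n+1)/2$ for the SDP. On the negative side, smooth nonanalytic functions can make descent trajectories spiral~\cite{absil}, and Kr\"amer~\cite{kraemer} exhibits unbounded iterates of a reweighted least squares method for rank minimization.

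We know of no earlier matching rate bounds for IRM or convex iteration on general QCQPs, and of no bounded IRM run that is forced to keep moving while $r_k\to0$. This paper makes three contributions.
\begin{enumerate}
\item \emph{The worst-case rate.} With weights $w^k$, every bounded run with $r_k\to0$ has $r_k=O(k^{-1-\delta})$, where $\delta=2^{-O(n)}$ (Proposition~\ref{prop:upper}). Thus the exponent depends on $n$ and not on $n^2$. For $n\ge4$, one cannot take $\delta>1/(2^{n-3}-1)$, whatever the weights and whichever unitarily invariant norm is penalized (Proposition~\ref{prop:lower}).
\item \emph{Nonconvergent iterates.} For every $w>1$ and rational $\alpha\in(1,2]$, there is a QCQP on which every IRM run has $r_k=\Theta(k^{-\alpha})$ and accumulates on a whole circle of feasible points (Proposition~\ref{prop:spiral}). Fifteen variables suffice for $\alpha=2$.
\item \emph{The threshold, and a repair.} On homogenized problems, a bounded run converges if $\sum_k\sqrt{r_k}<\infty$, so $\alpha=2$ cannot be raised. With the trace penalty and weights $w^k$, the condition $r_k\to0$ is enough (Proposition~\ref{prop:conv}).
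\end{enumerate}
The examples have rational data and compact relaxations that contain positive definite matrices. They use the initialization prescribed in~\cite{sundai} and allow any choice among minimizers of the subproblems. They are degenerate as nonlinear programs, and no claim is made about generic instances.

The method and notation are set out in \S II. The positive results are proved in \S III and the worst-case instances are constructed in \S IV. Small cases are listed in \S V, and \S VI concludes.

\section{Problem Formulation}
Consider the QCQP
\begin{equation}\label{eq:qcqp}
\min_{x\in\R^n}\ x^TQ_0x\quad\text{s.t.}\quad x^TQ_jx\le c_j,\quad j=1,\dots,m,
\end{equation}
with symmetric $Q_j$. An equality stands for two inequalities. The relaxation minimizes $f(X)=\ip{Q_0}{X}$ over
\[
\F=\{X\succeq0:\ \ip{Q_j}{X}\le c_j,\ j=1,\dots,m\}.
\]
Coordinates are numbered from zero. The problem is called \emph{homogenized} if $x_0^2=1$ is among its constraints.

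We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\lambda_1\ge\lambda_2\ge\cdots$ for eigenvalues. For $v\ne0$ let $P_v=I-vv^T/|v|^2$. Then $\|P_v-P_{v'}\|$ is the sine of the angle between $v$ and $v'$. Let $\Phi$ be a unitarily invariant matrix norm with $\Phi(e_0e_0^T)=1$, so that
\[
\|M\|\le\Phi(M)\le\tr M\qquad(M\succeq0).
\]

Given weights $w_k>0$, a \emph{run} is an infinite sequence generated as follows.

\medskip
\noindent\framebox{\begin{minipage}{0.95\linewidth}
\textbf{Algorithm: Rank minimization with penalty norm $\Phi$}
\begin{enumerate}
\item Choose a minimizer $X_0$ of $f$ over $\F$. For $k=0,1,\dots$, repeat the next two steps.
\item Choose a unit leading eigenvector $v_k$ of $X_k$. Set $P_k=P_{v_k}$ and $y_k=\sqrt{\lambda_1(X_k)}\,v_k$.
\item Choose a minimizer $X_{k+1}$ of $f(X)+w_{k+1}\Phi(P_kXP_k)$ over $\F$. Set $r_{k+1}=\Phi(P_kX_{k+1}P_k)$.
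\end{enumerate}
\end{minipage}}
\medskip

IRM is the case $\Phi=\|\cdot\|$ and $w_k=w^k$ with $w>1$. Indeed, if the columns of $V_k$ form an orthonormal basis of $v_k^\perp$, the constraint $rI\succeq V_k^TXV_k$ of~\cite{sundai} says that $r\ge\|P_kXP_k\|$. With tolerance $\epsilon$, the method returns $y_k$ at the first $k$ with $r_k\le\epsilon$. The nuclear norm gives the trace penalty.

Put $\rho_k=\Phi(P_kX_kP_k)$. Eigenvalue interlacing gives $\rho_k\le\Phi(P_vX_kP_v)$ for every $v\neq0$. Hence $\lambda_2(X_k)\le\rho_k$ for all $k$, and $\rho_k\le r_k$ for $k\ge1$. Optimality of $X_{k+1}$ gives
\begin{equation}\label{eq:opt}
r_{k+1}\le\Phi(P_kXP_k)+\frac{f(X)-f(X_{k+1})}{w_{k+1}}\qquad\text{for all }X\in\F.
\end{equation}

\section{Convergence Guarantees for IRM}
\subsection{The Upper Bound on the Rank Residual}
The idea is to shrink the nonleading part of $X_k$ by a scalar factor and to compensate by moving only $y_k$. This leaves $n$ unknowns. Two preparatory lemmas are needed. The first uses the following facts from real algebraic geometry~\cite{bcr,bpr}.
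\begin{itemize}
\item A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic function of $\varepsilon>0$ has, for small $\varepsilon$, a convergent Puiseux expansion that can be differentiated termwise.
\item Suppose a subset of $\R^2$ is defined by one block of $\ell$ existential quantifiers and finitely many polynomials of degree at most four. Then it has a quantifier-free description by polynomials of degree $2^{O(\ell)}$, however many polynomials were used~\cite[Theorem 14.16]{bpr}.
\end{itemize}
Reading an exponent from such a degree bound is a known technique; see~\cite{basu}.

\begin{Lemma}\label{lem:newton}
There is a number $p=p(n)=2^{O(n)}$, with $p>2$, that has the following property. Let $g_1,\dots,g_m$ be polynomials of degree at most two on a Euclidean space of dimension at most $n$, and let $R,\eta>0$. Then there are $C,\varepsilon_0>0$ such that, whenever $0<\varepsilon\le\varepsilon_0$, $|x|\le R$ and $\max_jg_j(x)\le\varepsilon$, some $d$ satisfies
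\[
|d|\le C\varepsilon^{1/p},\qquad g_j(x)+\ip{\nabla g_j(x)}{d}\le\eta\varepsilon\quad\text{for all }j.
\]
\end{Lemma}

\begin{proof}
For a probability vector $\mu$ put $g_\mu=\sum_j\mu_jg_j$. Define the compact set
\[
K_\varepsilon=\{(x,\mu):\ |x|\le R,\ \max_jg_j(x)\le\varepsilon,\ g_\mu(x)\ge\eta\varepsilon\}.
\]
If it is empty for all small $\varepsilon$, take $d=0$. Otherwise, by semialgebraicity, it is nonempty for all small $\varepsilon$. Let $\psi(\varepsilon)$ be the minimum of $|\nabla g_\mu(x)|$ on $K_\varepsilon$, and select minimizers $(x(\varepsilon),\mu(\varepsilon))$ semialgebraically. A dot denotes differentiation in $\varepsilon$.

Since $x(\varepsilon)$ is bounded, its expansion gives $\varepsilon\dot x\to0$. Each $G_j(\varepsilon)=g_j(x(\varepsilon))$ either vanishes for small $\varepsilon$ or has a leading term $b\varepsilon^a$. In the latter case
\[
G_j-\varepsilon\dot G_j=b\varepsilon^a(1-a+o(1)).
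\]
If $a<1$, then $G_j\le\varepsilon$ forces $b<0$, and this quantity is negative. If $a\ge1$, it is $o(\varepsilon)$. Averaging with weights $\mu(\varepsilon)$ yields
\[
\eta\varepsilon\le g_\mu(x)\le\ip{\nabla g_\mu(x)}{\varepsilon\dot x}+o(\varepsilon)\le\psi(\varepsilon)\,|\varepsilon\dot x|+o(\varepsilon).
\]
Thus $\psi(\varepsilon)/\varepsilon\to\infty$, and the leading exponent $\vartheta$ of $\psi$ is less than one.

Consider $T=\{(\varepsilon,|\nabla g_\mu(x)|):\varepsilon>0,\ (x,\mu)\in K_\varepsilon\}$. By Carath\'eodory's theorem, the pair $(g_\mu(x),\nabla g_\mu(x))$ can be represented with at most $n+2$ nonzero weights. Hence $T$ is a finite union of sets defined by at most $2n+2$ existential quantifiers and polynomials of degree at most four. It therefore has a quantifier-free description of degree at most some $p=2^{O(n)}$, and we may take $p>2$.

The point $(\varepsilon,\psi(\varepsilon))$ lies on the boundary of $T$, so a nonzero polynomial of this description vanishes there. By semialgebraicity, a single one does so for all small $\varepsilon$. Two of its monomials $\varepsilon^i\psi^j$ must then have the same order $i+j\vartheta$. Consequently $\vartheta$ has denominator at most $p$. This gives $\vartheta\le1-1/p$ and $\psi(\varepsilon)\ge\varepsilon^{1-1/p}/C$.

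Finally, let $x$ be as in the statement and put $\delta=\varepsilon/\psi(\varepsilon)\le C\varepsilon^{1/p}$. The minimax theorem gives
\[
\min_{|d|\le\delta}\max_j\big(g_j(x)+\ip{\nabla g_j(x)}{d}\big)=\max_\mu\big(g_\mu(x)-\delta|\nabla g_\mu(x)|\big).
\]
The expression maximized on the right is at most zero if $(x,\mu)\in K_\varepsilon$, and is less than $\eta\varepsilon$ otherwise.
\end{proof}

\begin{Lemma}\label{lem:rec}
Let $p>2$, $w>1$ and $c,C>0$. If a run satisfies
\begin{equation}\label{eq:rec}
r_{k+1}\le\rho_k-c\rho_k^{2-2/p}+Cw^{-k}
\end{equation}
for all large $k$, then $r_k=O(k^{-p/(p-2)})$.
\end{Lemma}

\begin{proof}
Put $\beta=1-2/p$ and $b_k=\rho_k+2Cw^{-k}/(1-w^{-1})>0$. For some $c'>0$ and all large $k$,
\[
b_{k+1}\le b_k-c\rho_k^{1+\beta}-Cw^{-k}\le b_k-c'b_k^{1+\beta}.
\]
Hence $b_{k+1}^{-\beta}\ge b_k^{-\beta}+\beta c'$, and $r_{k+1}\le b_k=O(k^{-1/\beta})$.
\end{proof}

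\begin{prop}\label{prop:upper}
Let $p=2^{O(n)}$ be as in Lemma~\ref{lem:newton}. For any QCQP in $n$ variables, any $\Phi$ and any $w>1$, every bounded run with $w_k=w^k$ and $\liminf_kr_k=0$ satisfies
\[
r_k=O\big(k^{-1-2/(p-2)}\big).
\]
The implied constant may depend on the data and the run.
\end{prop}

\begin{proof}
Taking $X=X_k$ in \eqref{eq:opt} gives $r_{k+1}\le r_k+O(w^{-k})$. Thus $r_k$ converges, and its limit is zero.

Let $X^\circ\in\F$ have maximal rank, and let $L$ be its range. Averaging with $X^\circ$ shows that every matrix in $\F$ has range in $L$. We may assume $L\ne\{0\}$. Put $R=\sup_k|y_k|$.

We first show that small violations can be repaired at linear cost. Suppose $W\succeq0$ has range in $L$, $\|W\|\le2(R+1)^2$, and $\ip{Q_j}{W}\le c_j+\zeta$ for all $j$, where $\zeta\ge0$. Hoffman's bound~\cite{hoffman} says that the distance to a nonempty polyhedron is at most a constant times the largest violation of its inequalities. It provides a symmetric $W'$ with range in $L$ that satisfies all $m$ inequalities and has $\|W'-W\|\le H\zeta$. Let $s$ be $H\zeta$ divided by the least positive eigenvalue of $X^\circ$. Then
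\begin{equation}\label{eq:repair}
X=\frac{W'+sX^\circ}{1+s}\in\F,\qquad\Phi(X-W)\le\kappa\zeta,
\end{equation}
where $\kappa>0$ is independent of $W$ and $\zeta$.

Choose $M>0$ with $|\ip{Q_j}{S}|\le M\Phi(S)$ for all $j$ and $S$. Let $g_j(x)=x^TQ_jx-c_j$ on $L$. Fix a large $k$ and write $X_k=yy^T+Z$, where $y=y_k$, $Z=P_kX_kP_k$ and $\Phi(Z)=\rho=\rho_k$. If $\rho=0$, then \eqref{eq:rec} follows from \eqref{eq:opt} with $X=X_k$. Otherwise $g_j(y)\le-\ip{Q_j}{Z}\le M\rho$. Lemma~\ref{lem:newton}, with $\varepsilon=M\rho$ and $\eta=1/(2\kappa M)$, gives $d\in L$ with
\[
|d|\le C_1\rho^{1/p}\le1,\qquad g_j(y)+\ip{\nabla g_j(y)}{d}\le\rho/(2\kappa).
\]
For $0\le\theta\le1$ let $W=(y+\theta d)(y+\theta d)^T+(1-\theta)Z$. Then
\begin{align*}
\ip{Q_j}{W}-c_j&=(1-\theta)\big(g_j(y)+\ip{Q_j}{Z}\big)+\theta\big(g_j(y)+\ip{\nabla g_j(y)}{d}\big)+\theta^2d^TQ_jd\\
&\le\theta\rho/(2\kappa)+M\theta^2|d|^2.
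\end{align*}
Since $P_ky=0$, we also have $\Phi(P_kWP_k)\le(1-\theta)\rho+\theta^2|d|^2$. The repaired matrix in \eqref{eq:repair} is bounded independently of $k$ and satisfies
\[
\Phi(P_kXP_k)\le\rho-\theta\rho/2+C_2\theta^2\rho^{2/p}.
\]
Take $\theta=\rho^{1-2/p}/(4C_2)$, which is at most one for large $k$. Then \eqref{eq:opt} yields \eqref{eq:rec}, and Lemma~\ref{lem:rec} applies.
\end{proof}

\subsection{Convergence of the Iterates}
The next statement marks the limits of the nonconvergence result in \S IV. Its second case is of the kind familiar from~\cite{attouch,boltepauwels}, and follows quickly from Proposition~\ref{prop:upper}.

\begin{prop}\label{prop:conv}
A bounded run on a homogenized QCQP converges to a rank one matrix in $\F$ in each of the following cases:
\begin{enumerate}
\item $\sum_k\sqrt{r_k}<\infty$, with any $\Phi$ and any positive weights;
\item $\Phi$ is the nuclear norm, $w_k=w^k$ with $w>1$, and $\liminf_kr_k=0$.
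\end{enumerate}
\end{prop}

\begin{proof}
Let $s_k=|P_kv_{k+1}|=\|P_{k+1}-P_k\|$. Homogenization gives $\lambda_1(X_k)\ge1$, so $s_k^2\le r_{k+1}$. Hence $\sum_ks_k<\infty$ in the first case.

In the second case, $r_k=O(k^{-1-\delta})$ for some $\delta>0$. For large $k$ the two leading eigenvalues of $X_{k+1}$ differ by at least $1/2$. Therefore
\[
\rho_{k+1}+s_k^2/2\le\tr X_{k+1}-v_k^TX_{k+1}v_k=r_{k+1}\le\rho_k+O(w^{-k}).
\]
It follows that $\sum_{k\ge K}s_k^2=O(K^{-1-\delta})$. By Cauchy--Schwarz, $\sum_{K\le k<2K}s_k=O(K^{-\delta/2})$. Summing over powers of two gives $\sum_ks_k<\infty$ again.

In both cases $v_kv_k^T$ converges and $X_k=\lambda_1(X_k)v_kv_k^T+o(1)$. Since $(X_k)_{00}=1$ and $\lambda_1(X_k)$ is bounded, $\lambda_1(X_k)$ converges too.
\end{proof}

\section{Worst-Case QCQPs for IRM}
\subsection{Prescribing the Direction of the Residual}
Both constructions split the variable as $x=(u,z)$. For given matrices $A$ and $B$, they impose the quadratic equations
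\begin{equation}\label{eq:gadget}
u_0^2=1,\qquad zu^T=Auu^T,\qquad zz^T=Auu^TA^T+Buu^TB^T.
\end{equation}
For vectors, these mean $u_0=\pm1$, $z=Au$ and $Bu=0$. In the relaxation, $Bu$ need not vanish, and it supplies a second direction in the range of $X$.

\begin{Lemma}\label{lem:gadget}
The matrices $X\succeq0$ that satisfy the relaxation of \eqref{eq:gadget} are exactly
\[
X=\begin{bmatrix}I\\A\end{bmatrix}Y\begin{bmatrix}I\\A\end{bmatrix}^T+\begin{bmatrix}0\\B\end{bmatrix}Y\begin{bmatrix}0\\B\end{bmatrix}^T,\qquad Y\succeq0,\quad Y_{00}=1.
\]
If $Y\succ0$ and $B$ has full row rank, then $X\succ0$. Put $\hat u=Ye_0$, $\hat\gamma=(\hat u,A\hat u)=Xe_0$ and $\hat\sigma=(0,B\hat u)$. For any leading eigenvector $v$ of $X$,
\[
X\succeq\hat\gamma\hat\gamma^T+\hat\sigma\hat\sigma^T,\qquad\|P_v-P_{\hat\gamma}\|\le\lambda_2(X),\qquad X=\hat\gamma\hat\gamma^T+O(\lambda_2(X)).
\]
The last estimate is uniform for $X$ in a bounded set.
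\end{Lemma}

\begin{proof}
The formula restates the relaxed equations, with $Y$ the upper left block of $X$. For $Y\succ0$ the Schur complement is $BYB^T$, which gives the claim about definiteness. The matrix inequality follows from $Y\succeq\hat u\hat u^T$.

Write $X=yy^T+Z$ with $y$ parallel to $v$ and $\|Z\|=\lambda_2(X)$. Then $\hat\gamma=\ip{y}{e_0}y+Ze_0$ and $\ip{y}{e_0}^2=1-Z_{00}$. Hence $\hat\gamma\hat\gamma^T=yy^T+O(\lambda_2(X))$ and $|P_v\hat\gamma|\le\lambda_2(X)$. Since $|\hat\gamma|\ge1$, both estimates follow.
\end{proof}

\subsection{The Lower Bound on the Rank Residual}
Let $n\ge4$ and $N=n-2$. In this subsection $p=2^N$. Take $u=(u_0,\dots,u_N)$, a scalar $z$, and $0<\tau\le1$. Consider
\begin{equation}\label{eq:slow}
\begin{aligned}
\min\quad&u_1^2+\dots+u_N^2-u_0u_1\\
\text{s.t.}\quad&u_i^2=u_0u_{i+1}\quad(1\le i<N),\qquad0\le u_0u_1\le\tau,\qquad u_N^2\le1,\\
&\text{equations \eqref{eq:gadget} with }Au=u_1,\ Bu=u_N.
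\end{aligned}
\end{equation}
The chain of squarings is the classical source of large {\L}ojasiewicz exponents~\cite{kollar,basu}; compare its use for projection methods in~\cite{bly}. The additional task here is to control every step of a method that has no proximal term.

The only feasible points are $\pm e_0$. The relaxation is bounded independently of $\tau$, since $X_{ii}\le1$ for $i\le N$ by downward induction. Let $e$ be the last coordinate vector, and define
\[
\gamma(t)=(1,t,t^2,t^4,\dots,t^{p/2},t),\qquad X(t)=\gamma(t)\gamma(t)^T+t^pee^T.
\]
Then $X(t)\in\F$ for $0\le t\le\tau$. The average of these matrices is positive definite by Lemma~\ref{lem:gadget}.

\begin{prop}\label{prop:lower}
For each $n\ge4$ there are a rational $\tau>0$ and a constant $c>0$ such that every run on \eqref{eq:slow}, with any $\Phi$ and any positive weights, satisfies
\[
r_k\ge c\,k^{-p/(p-2)},\qquad\min_\pm|y_k\pm e_0|\ge c\,k^{-1/(p-2)}\qquad(k\ge1),
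\]
where $p=2^{n-2}$. If $w_k=w^k$ with $w>1$, then $r_k=\Theta(k^{-p/(p-2)})$.
\end{prop}

\begin{proof}
The constants $K,C,C'$ below depend only on $n$, and $\tau$ is taken sufficiently small in terms of them.

Let $X\in\F$ and $t=X_{01}$. From $\hat u_{i+1}=X_{ii}\ge\hat u_i^2$ we get $\hat u_i\ge t^{2^{i-1}}$ for $1\le i\le N$. Therefore
\begin{equation}\label{eq:dom}
X\succeq\hat\gamma\hat\gamma^T+t^pee^T,\qquad f(X)\ge f(X(t))=\sum_{i=1}^Nt^{2^i}-t.
\end{equation}
Equality in the second relation forces $Y=\hat u\hat u^T$ and $X=X(t)$. The last polynomial is strictly decreasing on $[0,\tau]$, so $X_0=X(\tau)$. Lemma~\ref{lem:gadget} also gives $\hat u_{i+1}=\hat u_i^2+O(\lambda_2(X))$, whence $\hat\gamma=\gamma(t)+O(\lambda_2(X))$.

Fix $k$ and write $t=t_k=(X_k)_{01}$, $\rho=\rho_k$, $P=P_k$ and $\beta=|Pe|\le1$. Primes refer to iteration $k+1$, and $\Delta=t'-t$. We have $\|P-P_{\gamma(t)}\|=O(\rho)$. For some $K\ge1$ and all $\theta\in[0,\tau]$,
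\begin{align}
\Phi(PX(\theta)P)&\le\beta^2\theta^p+K\big((\theta-t)^2+\rho^2\big),\label{eq:U}\\
r'&\ge\beta^2t'^p+\ip{Pe}{\hat\gamma'}^2,\qquad\rho\ge\beta^2t^p,\label{eq:L}\\
|\ip{Pe}{\hat\gamma'}|&\ge|\Delta|/2-K(\rho+\rho').\label{eq:M}
\end{align}
For \eqref{eq:U}, bound $\Phi$ by the trace. For \eqref{eq:L}, use \eqref{eq:dom} and the Rayleigh quotient at $Pe$; the case $Pe=0$ is trivial. For \eqref{eq:M}, note that $\theta\mapsto\ip{e}{P_{\gamma(t)}\gamma(\theta)}$ vanishes at $\theta=t$. Its derivative is $1$ at $\theta=t=0$, and hence at least $1/2$ for $\theta,t\in[0,\tau]$.

Apply \eqref{eq:opt} to $X(\max\{t,t'\})$. By \eqref{eq:dom} the objective term is nonpositive, so the weight drops out:
\begin{align}
\Delta\ge0:&\qquad\rho'\le r'\le t'^p+K(\Delta^2+\rho^2),\label{eq:up}\\
\Delta<0:&\qquad\rho'\le r'\le\beta^2t^p+K\rho^2.\label{eq:down}
\end{align}
If $\Delta<0$, then \eqref{eq:L} and \eqref{eq:down} give
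\[
|\ip{Pe}{\hat\gamma'}|\le\sqrt{pt^{p-1}|\Delta|+K\rho^2}\le|\Delta|/4+pt^{p-1}+K\rho.
\]
Together with \eqref{eq:M}, this bounds a step toward the solution:
\begin{equation}\label{eq:step}
|\Delta|\le4pt^{p-1}+8K\rho+4K\rho'\qquad(\Delta<0).
\end{equation}

We claim that $t_k>0$ and $\rho_k\le2Kt_k^2$ for all $k$. Interlacing gives $\rho_0\le\tau^p$. Assume the claim at $k$. If $\Delta\ge0$, then \eqref{eq:up} gives $\rho'\le Kt'^2+O(t'^4)$. If $\Delta<0$, then \eqref{eq:down} and \eqref{eq:step} give $\rho'=O(t^4)$ and $|\Delta|=O(t^2)$. For small $\tau$, the claim follows at $k+1$ in either case. In particular $\|P-P_{e_0}\|=O(\tau)$, so $\beta\ge1/2$.

Now put $\ell=t-9K\rho$, which lies in $[t/2,t]$. If $\Delta\ge0$, then
\[
\ell'-\ell\ge\Delta(1-9K^2\Delta)+9K\rho(1-K\rho)-9Kt'^p\ge-9Kt'^p.
\]
If $\Delta<0$, then
\[
\ell'-\ell\ge-4pt^{p-1}+K\rho-13K\rho'\ge-4pt^{p-1}-13Kt^p.
\]
Whenever $\ell'<\ell$, both $t$ and $t'$ are at most $2\ell$. Thus $\ell'\ge\ell-C\ell^{p-1}$ in all cases. For small $\tau$ this implies $\ell'^{\,2-p}\le\ell^{2-p}+C'$, so $t_k\ge c_1k^{-1/(p-2)}$ with $c_1>0$ depending only on $n$ and $\tau$.

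The first lower bound follows from $r_k\ge\rho_k\ge t_k^p/4$. The second follows from $(y_k)_0(y_k)_1\ge t_k-\rho_k\ge t_k/2$ and $|(y_k)_0|\le1$.

Finally let $w_k=w^k$. Use \eqref{eq:opt} and \eqref{eq:U} with $\theta=t-t^{p-1}/(8K)$. Since $t^p-\theta^p\ge t^{p-1}(t-\theta)$, we obtain
\[
r'\le\beta^2t^p-\frac{t^{2p-2}}{64K}+K\rho^2+Cw^{-k}.
\]
If $\rho\ge2t^p$, the right side is at most $3\rho/4+Cw^{-k}$. If $\rho<2t^p$, then $K\rho^2\le t^{2p-2}/(128K)$, $\beta^2t^p\le\rho$ and $t^{2p-2}\ge(\rho/2)^{2-2/p}$. Both cases give \eqref{eq:rec}, and Lemma~\ref{lem:rec} completes the proof.
\end{proof}

Let $\delta_n$ be the supremum of all $\delta$ such that $r_k=O(k^{-1-\delta})$ for every bounded IRM run in $n$ variables with $r_k\to0$. Propositions~\ref{prop:upper} and~\ref{prop:lower} give
\[
2^{-O(n)}\le\delta_n\le\frac1{2^{n-3}-1}\qquad(n\ge4).
\]
The argument for a linear rate in~\cite{sundai} passes from $wr_{k+1}-r_k\to0$ to $r_{k+1}/r_k\to1/w$. The first relation holds for every sequence tending to zero, and does not imply the second.

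\subsection{Nonconvergence of the IRM Iterates}
From now on $\Phi=\|\cdot\|$. For orthogonal vectors $g$ and $s$ we have $\|gg^T+ss^T\|=\max\{|g|^2,|s|^2\}$. The leading eigenvector can therefore move a distance of order $\sqrt{r_k}$ at no cost, provided it moves orthogonally to the residual direction. We choose that direction so that the free moves follow a spiral.

Fix a rational $\alpha\in(1,2]$. Choose an even integer $q$ and an integer $a$ with
\begin{equation}\label{eq:qa}
1\le a\le q-2,\qquad\frac{2q}{q+a-1}=\alpha.
\end{equation}
This is possible with $a=1+q(2/\alpha-1)$ and a suitable large $q$. Put $N=q+a+1$. The variables are $u=(u_0,\dots,u_N,\omega,\xi)$, with $\omega,\xi\in\R^2$, and $z\in\R^4$. Thus $n=q+a+10$. Let $J$ be the counterclockwise rotation of $\R^2$ by a right angle. The constraints are
\begin{equation}\label{eq:spiral}
\begin{gathered}
u_iu_j=u_{i'}u_{j'}\quad(i+j=i'+j'),\qquad u_i^2\le1,\\
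|\omega|^2=1,\qquad u_0\xi=u_{q+a}\omega,\qquad|\xi|^2\le1,
\end{gathered}
\end{equation}
with indices in $\{0,\dots,N\}$, together with \eqref{eq:gadget} for
\[
Au=(u_0+u_1+u_2,\ u_0,\ \omega),\qquad Bu=(u_q,\ -u_q-u_{q+1}-u_{q+2},\ J\xi).
\]
Write $\chi(t)=1+t+t^2$. For $|t|\le1$ and $|\omega|=1$, define
\begin{align*}
u(t,\omega)&=(1,t,\dots,t^N,\ \omega,\ t^{q+a}\omega),\\
\gamma(t,\omega)&=(u(t,\omega),\ \chi(t),\ 1,\ \omega),\\
\sigma(t,\omega)&=t^q\,(0,\ 1,\ -\chi(t),\ t^aJ\omega).
\end{align*}
Then $X(t,\omega)=\gamma\gamma^T+\sigma\sigma^T$ belongs to $\F$, and $\ip{\gamma}{\sigma}=0$. Put
\[
h(t)=|\sigma(t,\omega)|^2=t^{2q}\big(1+\chi(t)^2+t^{2a}\big).
\]
As $t\to0$, we have $h(t)\sim2t^{2q}$ and $dh/dt\sim4qt^{2q-1}$.

The set $\F$ is compact. The coordinates of $u(t,\omega)$ are linearly independent functions, so the average of the $X(t,\omega)$ is positive definite by Lemma~\ref{lem:gadget}. The feasible vectors are exactly $\pm\gamma(0,\omega)$, since $Bu=0$ forces $u_1=0$.

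For $\omega^*=(1,0)$ and parameters $0<\tau\le1/2$ and $\nu>0$, take the objective
\begin{equation}\label{eq:obj}
\nu\,|u-u_0\,u(\tau,\omega^*)|^2.
\end{equation}
Its relaxation vanishes only when $Y=u(\tau,\omega^*)u(\tau,\omega^*)^T$, so $X_0=X(\tau,\omega^*)$. On feasible vectors the objective equals $\nu|\omega-\omega^*|^2$ plus a constant. Up to the sign of $x$, the QCQP has exactly one local minimizer.

For $X\in\F$ let $t(X)=X_{01}$. When $\lambda_2(X)$ is small, let $\omega(X)$ be the normalized $\omega$-part of $\hat u$. The next lemma compares $X$ with $X(t,\omega)$. Its last estimate is the essential one, because it limits the gain from leaving this two-parameter family.

\begin{Lemma}\label{lem:near}
Uniformly for $X\in\F$ with small $\lambda=\lambda_2(X)$, the parameters $t=t(X)$ and $\omega=\omega(X)$ are well defined, and
\[
\hat\gamma=\gamma(t,\omega)+O(\lambda),\qquad\hat\sigma=\sigma(t,\omega)+O(\lambda),\qquad|\hat\sigma|^2\ge h(t)-O(|t|^{q+a}\lambda).
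\]
\end{Lemma}

\begin{proof}
Denote the last two parts of $\hat u$ by $\hat\omega$ and $\hat\xi$. Lemma~\ref{lem:gadget} and the relaxation of \eqref{eq:spiral} give
\[
\hat u_{i+1}=t\hat u_i+O(\lambda),\qquad|\hat\omega|^2=1+O(\lambda),\qquad\hat\xi=\hat u_{q+a}\hat\omega+O(\lambda).
\]
Hence $\hat u=u(t,\omega)+O(\lambda)$, which proves the first two estimates.

For the third we use Jensen's inequality for moment matrices, an idea taken from~\cite{lasserre}. The rule $\mathcal L(T^{i+j})=X_{ij}$, for $0\le i,j\le N$, defines a linear functional on polynomials in $T$ of degree at most $2N$. It is nonnegative on squares, with $\mathcal L(1)=1$ and $\mathcal L(T)=t$. A convex polynomial $g$ minus its tangent at $t$ is nonnegative on $\R$, and so is a sum of squares. Hence $\mathcal L(g)\ge g(t)$ for convex $g$ of degree at most $N$.

Both $T^q$ and $T^q\chi(T)$ are nonnegative and convex, because $q$ is even. Indeed, the second derivative of the latter is
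\[
T^{q-2}\big(q(q-1)+q(q+1)T+(q+1)(q+2)T^2\big),
\]
and the quadratic factor has discriminant $q(q+1)(8-3q-3q^2)<0$. Therefore
\[
|\hat\sigma|^2=\mathcal L(T^q)^2+\mathcal L(T^q\chi)^2+|\hat\xi|^2\ge t^{2q}\big(1+\chi(t)^2\big)+t^{2q+2a}-O(|t|^{q+a}\lambda).\qedhere
\]
\end{proof}

We can now determine one step of IRM.

\begin{Lemma}\label{lem:onestep}
Let $X\in\F$ satisfy $t=t(X)>0$ and $\lambda_2(X)\le3t^{2q}$. Let $P=P_v$ for a leading eigenvector $v$ of $X$. Suppose $X'\in\F$ satisfies
\[
r':=\|PX'P\|\le\min_{W\in\F}\|PWP\|+t^{4q}.
\]
Put $t'=t(X')$, and let $\varphi\in(-\pi,\pi]$ be the angle from $\omega(X)$ to $\omega(X')$. Then, uniformly as $t\to0$,
\[
t'-t=-(1+o(1))\,t^{q+a},\qquad\varphi=(1+o(1))\,t^q,\qquad r'=h(t')+o(t^{3q+a-1}).
\]
\end{Lemma}

\begin{proof}
Put $\omega=\omega(X)$, $\gamma=\gamma(t,\omega)$ and $\Pi=P_\gamma$. Lemmas~\ref{lem:gadget} and~\ref{lem:near} give $\|P-\Pi\|=O(t^{2q})$.

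\emph{Step 1: expansions.} For the moment, let $t'=t+\Delta$ and let $\omega'$ be $\omega$ rotated by $\varphi$, for arbitrary $\Delta,\varphi=O(t^q)$. Write $\gamma'=\gamma(t',\omega')$ and $\sigma'=\sigma(t',\omega')$. Consider any vectors $\hat\gamma'=\gamma'+O(t^{2q})$ and $\hat\sigma'=\sigma'+O(t^{2q})$, and set $g=P\hat\gamma'$ and $s=P\hat\sigma'$. We claim that
\begin{align}
|g|^2&=\tfrac95\Delta^2+2\varphi^2+o(t^{2q}),\label{eq:gg}\\
|s|^2&=|\hat\sigma'|^2-O(t^{4q}),\label{eq:ss}\\
\ip gs&=t^q\big[(1+o(1))\Delta+(1+o(1))t^a\varphi+O(t^{2q})\big].\label{eq:gs}
\end{align}
Here $g=\Pi\gamma'+O(t^{2q})$ and $s=\Pi\sigma'+O(t^{2q})$, and both vectors are $O(t^q)$.

At $t=0$ we have $|\gamma|^2=5$, $|\partial_t\gamma|^2=2$ and $\ip{\gamma}{\partial_t\gamma}=1$. There the angular derivative of $\gamma$ has squared length $2$ and is orthogonal to $\gamma$ and $\partial_t\gamma$. Taylor's formula for $\Pi\gamma'=\Pi(\gamma'-\gamma)$ gives \eqref{eq:gg}. Direct calculation gives
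\begin{equation}\label{eq:cross}
\ip{\gamma}{\sigma'}=-t'^q\big(\chi(t')-\chi(t)+t'^a\sin\varphi\big)=O(t^{2q}).
\end{equation}
Thus $|(I-P)\hat\sigma'|=O(t^{2q})$, which proves \eqref{eq:ss}. Since $\ip{\gamma'}{\sigma'}=0$,
\[
\ip gs=-\frac{\ip{\gamma}{\gamma'}}{|\gamma|^2}\ip{\gamma}{\sigma'}+O(t^{3q}),
\]
and \eqref{eq:cross} gives \eqref{eq:gs}.

\emph{Step 2: a competitor.} Fix $b\in(0,1)$. In Step 1 take $\varphi=bt^q$, $\hat\gamma'=\gamma'$ and $\hat\sigma'=\sigma'$. By \eqref{eq:gs} and $a<q$, for small $t$ the product $\ip gs$ is positive at $\Delta=0$ and negative at $\Delta=-2t^{q+a}$. It therefore vanishes in between, at some $\Delta=-(b+o(1))t^{q+a}$. At this point $|g|^2=(2b^2+o(1))t^{2q}$, so
\[
\|PX(t',\omega')P\|=\max\{|g|^2,|s|^2\}\le h(t+\Delta)=h(t)-(4qb+o(1))t^{3q+a-1}.
\]
Since $b<1$ is arbitrary and $t^{4q}=o(t^{3q+a-1})$, we conclude that
\begin{equation}\label{eq:comp}
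r'\le h(t)-(4q-o(1))\,t^{3q+a-1}.
\end{equation}

\emph{Step 3: the actual move.} Now let $t',\omega',\hat\gamma',\hat\sigma'$ be those of $X'$. Interlacing and \eqref{eq:comp} give $\lambda_2(X')\le r'=O(t^{2q})$, so Lemma~\ref{lem:near} applies to $X'$. By Lemma~\ref{lem:gadget}, $PX'P\succeq gg^T+ss^T$. Hence
\begin{equation}\label{eq:gram}
\begin{bmatrix}|g|^2&\ip gs\\\ip gs&|s|^2\end{bmatrix}\preceq r'I.
\end{equation}
In particular $|\Pi\gamma'|=O(t^q)$. Both $\gamma$ and $\gamma'$ have zeroth coordinate one, so $\gamma'-\gamma=O(t^q)$. Thus $\Delta,\varphi=O(t^q)$, and Step 1 applies.

The first diagonal entry of \eqref{eq:gram}, with \eqref{eq:gg} and \eqref{eq:comp}, gives
\begin{equation}\label{eq:phi}
|\varphi|\le(1+o(1))\,t^q.
\end{equation}
The second, with \eqref{eq:ss} and Lemma~\ref{lem:near}, gives
\begin{equation}\label{eq:rlow}
r'\ge|s|^2\ge h(t')-O(t^{3q+a})=h(t)+(4q+o(1))t^{2q-1}\Delta-O(t^{3q+a}).
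\end{equation}
Comparing this with \eqref{eq:comp}, we obtain
\begin{equation}\label{eq:Delta}
\Delta\le-(1-o(1))\,t^{q+a},\qquad0\le r'-|s|^2=O(t^{2q-1}|\Delta|).
\end{equation}
The determinant condition from \eqref{eq:gram} now yields
\[
\ip gs^2\le r'(r'-|s|^2)=O(t^{4q-1}|\Delta|)=t^{2q}\Delta^2\cdot O(t^{q-a-1})=o(t^{2q}\Delta^2),
\]
where the last equality uses $a\le q-2$. Since $t^{2q}=o(|\Delta|)$, equation \eqref{eq:gs} gives $t^a\varphi=(1+o(1))|\Delta|$. Together with \eqref{eq:phi} and \eqref{eq:Delta}, this proves the formulas for $\Delta$ and $\varphi$. The formula for $r'$ then follows from \eqref{eq:comp} and \eqref{eq:rlow}.
\end{proof}

\begin{prop}\label{prop:spiral}
Let $w>1$, let $\alpha\in(1,2]$ be rational, and let $q,a$ be as in \eqref{eq:qa}. There are rational $\tau,\nu>0$ such that every run on the QCQP of this subsection, with $\Phi=\|\cdot\|$ and $w_k\ge w^k$, has the following properties.
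\begin{enumerate}
\item The residual is positive and eventually strictly decreasing, and $r_k\sim2\big((q+a-1)k\big)^{-\alpha}$.
\item The cluster points of $(X_k)$ are exactly the matrices $xx^T$ with $x$ feasible.
\item Up to sign, every feasible vector is a cluster point of the returned vector as the tolerance $\epsilon$ tends to zero. This includes the global maximizer of the objective.
\end{enumerate}
\end{prop}

\begin{proof}
Choose a rational $\tau\in(0,1/2]$ so small that $h(\tau)\le3\tau^{2q}$ and that, for $t\le\tau$, the conclusion of Lemma~\ref{lem:onestep} implies
\begin{equation}\label{eq:ind}
t-t^2\le t'\le t-t^{q+a}/2,\qquad0<r'\le3t'^{2q}.
\end{equation}
The set $\F$ does not depend on $\nu$, and $w^k$ grows faster than any power of $k$. We can therefore choose a rational $\nu>0$ in \eqref{eq:obj} with
\begin{equation}\label{eq:nu}
0\le f(X)\le w^{k+1}\Big(\frac{\tau}{k+1}\Big)^{4q}\qquad\text{for all }X\in\F,\ k\ge0.
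\end{equation}

Let $t_k=t(X_k)$. We show by induction that
\[
\tau/(k+1)\le t_k\le\tau,\qquad\lambda_2(X_k)\le3t_k^{2q}.
\]
This holds for $X_0=X(\tau,\omega^*)$. If it holds at $k$, then \eqref{eq:opt} and \eqref{eq:nu} show that Lemma~\ref{lem:onestep} applies to $X_k$ and $X_{k+1}$. The function $t-t^2$ is increasing on $[0,1/2]$, so \eqref{eq:ind} gives
\[
t_k>t_{k+1}\ge\frac{\tau}{k+1}-\frac{\tau^2}{(k+1)^2}\ge\frac{\tau}{k+2}.
\]
It also gives $\lambda_2(X_{k+1})\le r_{k+1}\le3t_{k+1}^{2q}$, which completes the induction.

By \eqref{eq:ind}, $t_k$ decreases to zero. Put $D=q+a-1$. Lemma~\ref{lem:onestep} gives $t_{k+1}^{-D}-t_k^{-D}\to D$, so $t_k\sim(Dk)^{-1/D}$. The same lemma gives
\[
r_k\sim2t_k^{2q},\qquad r_{k+1}-r_k=-(4q+o(1))\,t_k^{3q+a-1}.
\]
This proves the first assertion.

The angle from $\omega(X_k)$ to $\omega(X_{k+1})$ satisfies $\varphi_k\sim(Dk)^{-\alpha/2}$. These angles are eventually positive and tend to zero. Their sum diverges because $\alpha\le2$. Hence every point of the unit circle is a cluster point of $\omega(X_k)$. Lemmas~\ref{lem:gadget} and~\ref{lem:near} give $X_k-X(0,\omega(X_k))\to0$, which proves the second assertion.

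By the first assertion, every sufficiently large $k$ is the stopping index for the tolerance $\epsilon=r_k$. Since $X_k-y_ky_k^T\to0$, the third assertion follows.
\end{proof}

\section{EXAMPLES}
The following values are consequences of the propositions for IRM with weights $w^k$; they are not numerical experiments.

\begin{center}
\begin{tabular}{llll}
\hline\hline
Instance&$n$&Residual $r_k$&Behavior of the iterates\\
\hline
Proposition~\ref{prop:lower}&$4$&$\Theta(k^{-2})$&distance $\Omega(k^{-1/2})$ from feasibility\\
Proposition~\ref{prop:lower}&$5$&$\Theta(k^{-4/3})$&distance $\Omega(k^{-1/6})$ from feasibility\\
Proposition~\ref{prop:lower}&$10$&$\Theta(k^{-128/127})$&distance $\Omega(k^{-1/254})$ from feasibility\\
Proposition~\ref{prop:spiral}, $q=4$, $a=1$&$15$&$\sim1/(8k^2)$&total rotation $\sim\frac14\ln k$\\
Proposition~\ref{prop:spiral}, $q=4$, $a=2$&$16$&$\sim2(5k)^{-8/5}$&total rotation $\sim(5k)^{1/5}$\\
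\hline\hline
\end{tabular}
\end{center}

The fourth row lies at the threshold. By Proposition~\ref{prop:conv}, even $r_k=O(k^{-2}(\ln k)^{-3})$ would force a bounded run on a homogenized problem to converge.

\section{CONCLUSIONS}
Among bounded IRM runs whose rank residual tends to zero, the worst-case residual is of order $k^{-1-2^{-\Theta(n)}}$. Neither other weights nor another unitarily invariant penalty norm removes the lower bound. On homogenized problems, a residual of order $k^{-\alpha}$ guarantees convergence of bounded iterates when $\alpha>2$. For every rational $\alpha\in(1,2]$ it does not, and the stopping tolerance can decide whether the output is close to the best feasible point or to the worst. With geometric weights, the trace penalty removes this second failure. The constant in the exponent $\Theta(n)$ and the smallest dimension that permits a spiral are left open.

\end{document}
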